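# Optimal approximation for balancing information exposure in social networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of social media often hear only one side of a debate. To counter this, Garimella, Gionis, Parotsidis and Tatti proposed recruiting $k$ seeds for two opposing campaigns so that as many users as possible are reached by both campaigns or by neither. They obtained the approximation ratio $(1-1/e)/2\approx0.316$, for both *correlated* and *heterogeneous* campaigns, and asked whether it can be improved.

We determine the best possible ratio in both settings. For correlated campaigns it is an explicit constant $\rho_C\approx0.546$, attained by a new algorithm that samples seeds from a linear program and recruits a fixed share of them for both campaigns. For heterogeneous campaigns it is $\rho_H=(e-1)/(2e-1)\approx0.387$. Exceeding either ratio by any constant is NP-hard. We also show that for $\nu\ge3$ correlated campaigns the best ratio lies between $2/(\nu+3)$ and $2/\nu$.

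## 1 Introduction

When a controversial topic spreads through a social network, each viewpoint tends to circulate among the users who already hold it. A platform can try to counter this by recruiting users to spread the viewpoints further. Garimella et al. [9] formalized the task as the Balance problem. Two campaigns propagate by independent cascades [10] from given initial seeds. We may add $k$ seeds, and we want to maximize the expected number of *balanced* users, those who receive both campaigns or neither.

The difficulty is that a seed may balance some users while unbalancing others. Two natural policies illustrate this.

**Example 1:** The platform gives each recruit one campaign, and aims only at the users who have so far heard one side. The budget goes a long way, but many users who had heard nothing may now hear one side only.

**Example 2:** The platform gives each recruit both campaigns. If the campaigns travel together, nobody becomes unbalanced. However, only $k/2$ users can be recruited.

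The algorithms of [9] are built on these two policies. They achieve the ratio $(1-1/e)/2$ when the cascades are independent (the heterogeneous setting) and when they use the same coin flips (the correlated setting). To our knowledge this ratio has not been improved. The later work of Becker et al. [3] extends the problem to more campaigns.

We close the gap between algorithms and hardness in both settings. All algorithmic guarantees hold up to an arbitrarily small sampling error.

- For the correlated setting we give an algorithm with ratio $\rho_C\approx0.546$ (Proposition 7). It lies between the two examples: it draws about $0.79k$ seeds and gives about $0.21k$ of them both campaigns.
- We prove that beating $\rho_C$ by any constant is NP-hard, even when all probabilities equal 1 (Proposition 2).
- For the heterogeneous setting we prove that beating $\rho_H\approx0.387$ by any constant is NP-hard (Proposition 2). A small change in the analysis of [9] shows that their algorithm Cover attains $\rho_H$ (Proposition 6), so Cover is optimal.
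- For the correlated problem of [3], in which a user needs $\nu\ge3$ campaigns or none, we obtain the ratio $2/(\nu+3)$. We show that the leading constant 2 is optimal (Propositions 10 and 11).

## 2 Related Work

**Balancing exposure.** Garimella et al. [9] split the objective into a monotone submodular part and a part that is largest for the empty solution. We use their decomposition, as well as their idea of common seeds. They also note that Balance contains influence maximization, which by [8] rules out ratios above $1-1/e$.

Becker et al. [3] consider $\mu$ campaigns, where a user should receive at least $\nu$ of them or none. For $\nu\ge3$ they exclude constant ratios in the heterogeneous setting, assuming Gap-ETH. In the correlated setting they obtain a constant ratio by approximating the contribution of the initially reached users within $(1-1/e-\epsilon)/(\nu+1)$. Other objectives include diversity of exposure [2] and co-exposure [15].

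**Coverage problems.** The ratio $1-1/e$ for maximum coverage is attained greedily [13] and is optimal [8]. Rounding the coverage linear program by independent draws is a standard alternative to the greedy algorithm. We use the independence for a second purpose, namely to limit the number of users that become unbalanced.

Our reduction builds two set families. The first is Feige's construction [8], in a form close to that of Cohen-Addad et al. [6], and its analysis uses the known agreement-soundness argument [7, 8, 12]. The new ingredient is the second family, which is almost untouched by the intended solution but is hit at a prescribed rate otherwise. Covering with wanted and unwanted elements is also studied by Boileau et al. [5], who maximize the difference of the two counts. The additive shift in that objective changes its approximability.

## 3 Problem Definition

**Preliminaries:** We are given a directed graph $G=(V,E,p_1,p_2)$ with $n$ vertices. Each edge is *live* for campaign $i$ with the probability specified by $p_i$, independently of the other edges. Let $r_i(S)$ be the set of vertices reachable from $S$ along edges live for campaign $i$, including $S$ itself. This is the live-edge form of the independent-cascade model [10].

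**Heterogeneous vs. correlated propagations:** In the heterogeneous setting the two sets of live edges are independent. In the correlated setting $p_1=p_2$ and the two sets coincide.

**Problem 3.1 (Balance [9]).** *Given $G$, initial seeds $I_1,I_2\subseteq V$ and a budget $k$, choose $S_1,S_2\subseteq V$ with $|S_1|+|S_2|\le k$ to maximize*
$$\Phi(S_1,S_2)=\mathrm E\big[\,|V\setminus(r_1(I_1\cup S_1)\,\triangle\, r_2(I_2\cup S_2))|\,\big].$$

The two versions are called Balance-H and Balance-C. We write $\mathit{OPT}$ for the optimum and assume $1\le k\le2n$.

**The two ratios:** Let $\rho_H=(e-1)/(2e-1)$. To define $\rho_C$, put
$$g_\lambda(s)=e^{-\lambda(1-s)}-e^{-\lambda s},\qquad\text{and}\qquad g(s)=\sup_{\lambda>0}g_\lambda(s)\quad\text{for }s\in[1/2,1].$$

**Lemma 1.** *On $[1/2,1]$ the functions $g_\lambda$ and $g$ are convex and nondecreasing, with $g(1/2)=0$ and $g(1)=1$. For $1/2<s<1$ the supremum is attained, and*
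$$g(s)=\frac{2s-1}{s}\Big(\frac{1-s}{s}\Big)^{\frac{1-s}{2s-1}}.$$
*The equation $g(s)=e^{-s}$ has a unique solution $s_*$, and $3/4<s_*<4/5$.*

*Proof.* On $[1/2,1]$ we have $g_\lambda'>0$ and $g_\lambda''=\lambda^2g_\lambda\ge0$. A supremum preserves convexity and monotonicity, and the endpoint values are immediate. Differentiating in $\lambda$ gives the maximizer $\lambda=\ln(s/(1-s))/(2s-1)$ and the formula. Finally, $g(s)-e^{-s}$ is strictly increasing, and
$$g(3/4)<0.39<e^{-3/4},\qquad g(4/5)>0.47>e^{-4/5}.\qquad\square$$

We set $\rho_C=1-e^{-s_*}$. Numerically, $s_*\approx0.7897$ and $\rho_C\approx0.5460$.

**Computational complexity:** We begin with the limits on approximation.

**Proposition 2.** *For every $\epsilon>0$ it is NP-hard to approximate Balance-H within $\rho_H+\epsilon$, and Balance-C within $\rho_C+\epsilon$. This holds even if all probabilities are 0 or 1 and $G$ has no directed path of two edges.*

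Randomized algorithms therefore cannot beat these ratios either, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We reduce from Label Cover. An instance consists of a biregular bipartite multigraph $(L,K,F)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_f:\Sigma\to\Gamma$ for every edge $f\in F$. A labeling assigns labels from $\Sigma$ to $L$ and from $\Gamma$ to $K$. It satisfies $f=(u,v)$ if $\pi_f$ maps the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. We use the following consequence of the PCP theorem and parallel repetition [1, 4, 14]; see [8] for regularity.

> For every $\eta>0$ there are constant-size alphabets for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\eta$.

A *$D$-star* is a tuple $\tau=(v,f_1,\dots,f_D)$, where $v\in K$ and the $f_j$ are edges at $v$, with repetitions allowed. Let $u_j\in L$ be the other endpoint of $f_j$. In a uniformly random star each $u_j$ is uniform in $L$. For $S\subseteq L\times\Sigma$, define
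$$P_j(\tau)=\{\pi_{f_j}(\sigma):(u_j,\sigma)\in S\},\qquad P(\tau)=\bigcup_jP_j(\tau).$$
The proof of Proposition 2 needs two lemmas. The first is the usual decoding argument.

**Lemma 3.** *Assume that the value is at most $\eta$ and $|S|\le\kappa|L|$. Then for $i\ne j$ and a random star,*
$$\Pr[P_i\cap P_j\ne\emptyset]\le(2\kappa+1)\eta^{1/3}.$$

*Proof.* The *list* of $u$ is $\{\sigma:(u,\sigma)\in S\}$. Call $u$ heavy if its list has more than $h=\eta^{-1/3}$ labels. At most a fraction $\kappa/h$ of $L$ is heavy. Let $\gamma$ be the probability that $P_i\cap P_j\ne\emptyset$ and neither $u_i$ nor $u_j$ is heavy.

Give each $u\in L$ a random label from its list. Let each $v\in K$ pick a random incident edge $f'$, draw a fresh label $\sigma'$ from the list of its other endpoint, and take the label $\pi_{f'}(\sigma')$. Use arbitrary labels where a list is empty. A random edge $f$ and the edge $f'$ picked by its endpoint in $K$ are distributed as $(f_i,f_j)$. So the expected fraction of satisfied edges is at least $\gamma/h^2$, which gives $\gamma\le h^2\eta$. The probability in the lemma is at most $2\kappa/h+h^2\eta$. $\square$

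For a family $\mathcal A$ of sets, counted with multiplicity, let $\mathrm{hit}(\mathcal A,S)$ be the fraction of its members that intersect $S$.

**Lemma 4.** *Fix $\lambda>0$ and $0<\epsilon<1$. Given two families $\mathcal W,\mathcal Y$ of subsets of a set $Q$, and an integer $k$, it is NP-hard to distinguish between the following cases.*

- *Yes: some $S\subseteq Q$ of size $k$ has $\mathrm{hit}(\mathcal W,S)=1$ and $\mathrm{hit}(\mathcal Y,S)\le\epsilon$.*
- *No: for every $S\subseteq Q$ of size at most $k$ there is a number $s\in[0,|S|/k]$ such that*
$$\mathrm{hit}(\mathcal W,S)\le1-e^{-s}+\epsilon\qquad\text{and}\qquad\big|\mathrm{hit}(\mathcal Y,S)-(1-e^{-\lambda s})\big|\le\epsilon .$$

*Proof.* Choose an integer $D\ge(\lambda+4)/\epsilon$, and take a Label Cover instance with $\eta=D^{-9}$. By adding unused labels we may assume $q=|\Gamma|\ge D^2$. Set
$$Q=L\times\Sigma,\qquad k=|L|,\qquad t=\lceil\lambda q/D\rceil.$$
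For every $D$-star $\tau$ and every map $\chi:\Gamma\to[D]$, the family $\mathcal W$ contains the set
$$\{(u_j,\sigma):j\in[D],\ \chi(\pi_{f_j}(\sigma))=j\}.$$
For every star $\tau$ and label $b\in\Gamma$, let
$$C(\tau,b)=\{(u_j,\sigma):j\in[D],\ \pi_{f_j}(\sigma)=b\}.$$
For every sequence $(\tau_1,b_1),\dots,(\tau_t,b_t)$, the family $\mathcal Y$ contains $\bigcup_iC(\tau_i,b_i)$. Since $D$, $q$ and $t$ are constants, the construction takes polynomial time. A set $S$ meets $C(\tau,b)$ exactly when $b\in P(\tau)$, so
$$1-\mathrm{hit}(\mathcal Y,S)=\big(1-\mathrm E|P(\tau)|/q\big)^t.\tag{1}$$

Suppose that a labeling satisfies all edges, and let $S$ pair each $u\in L$ with its label. For each star, every $P_j$ equals $\{b\}$, where $b$ is the label of the center. The member of $\mathcal W$ indexed by $(\tau,\chi)$ is therefore hit through $j=\chi(b)$. By (1), $\mathrm{hit}(\mathcal Y,S)\le t/q\le(\lambda+1)/D\le\epsilon$.

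Suppose now that the value is at most $\eta$, and let $|S|\le k$. Define $s=\mathrm E|P(\tau)|/D$. Since $\mathrm E|P_j|\le|S|/k$ for each $j$, we have $s\le|S|/k$.

By Lemma 3, the sets $P_j$ are pairwise disjoint except with probability $\binom D2\cdot3D^{-3}\le2/D$. When they are disjoint, a random $\chi$ gives a set that misses $S$ with probability exactly $(1-1/D)^{|P(\tau)|}$. Jensen's inequality and $1-1/D\ge e^{-1/(D-1)}$ give
$$1-\mathrm{hit}(\mathcal W,S)\ge(1-1/D)^{Ds}-2/D\ge e^{-s}-4/D\ge e^{-s}-\epsilon.$$

For $\mathcal Y$, put $z=sD/q\le1/D$. The right side of (1) is $(1-z)^t$, and $\lambda s\le tz\le\lambda s+z$. Since $|e^{-z}-(1-z)|\le z^2/2$,
$$|(1-z)^t-e^{-\lambda s}|\le tz^2/2+z\le\frac{\lambda+3}{2D}\le\epsilon.\qquad\square$$

The same number $s$ appears in both estimates. Thus a solution cannot make progress on $\mathcal W$ without hitting a corresponding share of $\mathcal Y$.

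*Proof of Proposition 2.* Take an instance from Lemma 4 and a rational constant $\theta\in(0,1)$. We choose $\lambda$ and $\theta$ below.

The graph has a source for each element of $Q$. For each member of $\mathcal W$ or $\mathcal Y$ it has a sink, with an incoming edge from each element of that member. Replicate the sinks, uniformly within each family, so that there are $(1-\theta)N$ sinks for $\mathcal W$ and $\theta N$ sinks for $\mathcal Y$, where $N\ge(|Q|+k)/\epsilon$ is polynomially bounded. Let $I_1=\emptyset$, let $I_2$ consist of the $\mathcal W$-sinks, and set $p_1=1$ on all edges.

In the Yes case, the solution $(S,\emptyset)$ shows that $\mathit{OPT}\ge(1-\epsilon)N$.

Consider the No case. A seed placed on a sink affects only that sink, and there are only $|Q|$ sources. At an additive cost of $\epsilon N$, we may thus assume $S_1,S_2\subseteq Q$ and count only sinks. Let $s_1,s_2$ be the numbers that Lemma 4 assigns to $S_1,S_2$. Then $s_1+s_2\le1$.

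*Heterogeneous setting.* Set $p_2=0$ and $\lambda=\epsilon^{-2}$, and take $\theta$ within $\epsilon$ of $\rho_H$. A $\mathcal W$-sink is balanced exactly when $S_1$ hits its set, and a $\mathcal Y$-sink exactly when $S_1$ misses its set. The balanced fraction is at most
$$(1-\rho_H)(1-e^{-s_1})+\rho_He^{-\lambda s_1}+O(\epsilon).$$
If $s_1\le\epsilon$, the first term is at most $\epsilon$. Otherwise the second term is at most $e^{-1/\epsilon}\le\epsilon$, and the first is at most $(1-\rho_H)(1-1/e)=\rho_H$. Hence $\mathit{OPT}\le(\rho_H+O(\epsilon))N$.

*Correlated setting.* Set $p_2=1$, and choose $\lambda$ with $g_\lambda(s_*)=g(s_*)=e^{-s_*}$. Take $\theta$ within $\epsilon$ of
$$\theta_*=\frac{e^{-s_*}}{e^{-s_*}+g_\lambda'(s_*)}.$$
At least a fraction $e^{-s_1}-\epsilon$ of the $\mathcal W$-sinks are unbalanced. Among the $\mathcal Y$-sinks, the unbalanced fraction is at least
$$\mathrm{hit}(\mathcal Y,S_1)-\mathrm{hit}(\mathcal Y,S_2)\ge e^{-\lambda s_2}-e^{-\lambda s_1}-2\epsilon\ge g_\lambda(s_1)-2\epsilon.$$
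So the unbalanced fraction of all sinks is at least $H(s_1)-O(\epsilon)$, where
$$H(s)=(1-\theta_*)e^{-s}+\theta_*\max\{0,g_\lambda(s)\}.$$
On $[0,1/2]$ we have $g_\lambda\le0$, so $H$ decreases there. On $[1/2,1]$ the function $H$ is convex, and $H'(s_*)=0$ by the choice of $\theta_*$. Therefore $H(s_1)\ge H(s_*)=e^{-s_*}$, and $\mathit{OPT}\le(\rho_C+O(\epsilon))N$.

The constants in $O(\epsilon)$ are absolute, so rescaling $\epsilon$ proves both claims. $\square$

## 4 Algorithms yielding optimal approximation guarantees

We now match both bounds of Proposition 2.

**Sampling the cascades:** Draw $M$ independent realizations of the live edges, and let $\hat\Phi$ be the average number of balanced vertices over them.

**Lemma 5.** *Let $M=\lceil2n^2\epsilon^{-2}\ln(2\cdot4^n/\delta)\rceil$. With probability at least $1-\delta$, every $\rho$-approximate solution for $\hat\Phi$ is $(\rho-\epsilon)$-approximate for $\Phi$.*

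*Proof.* There are at most $4^n$ solutions. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat\Phi-\Phi|\le\epsilon/2$ on all of them. A $\rho$-approximate solution for $\hat\Phi$ then has $\Phi\ge\rho\,\mathit{OPT}-\epsilon$.

It remains to note that $\mathit{OPT}\ge1$. If there is an initial seed, we can recruit it for the other campaign. If there is none, the empty solution has value $n$. $\square$

From now on $\Phi$ and $\mathit{OPT}$ refer to the sampled objective, and our algorithms are deterministic given the samples. If all probabilities are 0 or 1, one sample is exact and nothing is lost.

**Decomposing the objective:** We restate the decomposition of [9] in terms of coverage. View a solution as a subset $S$ of $U=V\times\{1,2\}$. A *record* is a pair of a sample and a vertex $v$, and has weight $1/M$. Let $R_i$ be the set of vertices from which campaign $i$ reaches $v$ in that sample. There are three kinds of records.

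1. The initial seeds deliver both campaigns. The record is always balanced. Let $a$ be the total weight of these records.
2. They deliver one campaign, and campaign $i$ is missing. The record is balanced exactly when $S$ meets $T=R_i\times\{i\}$. Let $\mathcal W$ be the family of these sets, with multiplicity, and let $c(S)$ be the weight of those that $S$ meets.
3. They deliver neither campaign. Let $y$ be the total weight of these records.

With $c^*=\max_{|S|\le k}c(S)$, we have
$$\mathit{OPT}\le a+c^*+y.\tag{2}$$

**Algorithm 0: cover, or do nothing.** The algorithm Cover of [9] maximizes $c$ greedily, and returns the better of the result and the empty solution.

**Proposition 6.** *Cover has approximation ratio $\rho_H$ in both settings.*

*Proof.* Let $A$ be the value returned. The empty solution gives $A\ge a+y$. Since $c$ is a coverage function, the greedy solution gives $A\ge(1-1/e)c^*$ [13]. By (2),
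$$\mathit{OPT}\le\Big(1+\frac e{e-1}\Big)A=A/\rho_H.\qquad\square$$

**Algorithm 1: draw seeds and make some of them common.** We turn to the correlated setting, where $R_1=R_2=R$. To each record of the third kind we associate the set $T=R\times\{1,2\}$, and we let $\mathcal Y$ be the family of these sets. Call $(v,1)$ and $(v,2)$ *twins*. Such a record is balanced if $S$ misses $T$, and also if $S\cap T$ contains a pair of twins.

Independent draws take advantage of both possibilities. A set that is rarely drawn is likely to be missed altogether. A set that is often drawn is likely to be hit by one of the first draws, and we add the twins of those draws.

For $\ell\ge1$, let $\mathrm{LP}(\ell)$ be the problem
$$\text{maximize}\quad\frac1M\sum_{T\in\mathcal W}\min\{1,\ell\,x(T)\}\quad\text{over probability distributions }x\text{ on }U.$$
With one auxiliary variable for each minimum, this is a linear program of polynomial size. The optimum of $\mathrm{LP}(k)$ is at least $c^*$: put mass $1/k$ on each element of a maximizer of $c$, and place any remaining mass arbitrarily. For an integer $m\ge1$, the function $1-(1-z)^m$ is concave and increasing on $[0,1]$, so
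$$1-(1-z)^m\ge\big(1-(1-1/\ell)^m\big)\min\{1,\ell z\}.\tag{3}$$

> **Algorithm 1: Twin**
>
> 1. If $k=1$, try all solutions and return the best.
> 2. Compute an optimal solution $x$ of $\mathrm{LP}(k)$.
> 3. For each integer $m$ with $k/2\le m\le k$, draw $\xi_1,\dots,\xi_m$ independently from $x$, derandomized as in Lemma 8. Let $S^m$ consist of these elements and the twins of $\xi_1,\dots,\xi_{k-m}$.
> 4. Return the $S^m$ with the largest value of $\Phi$.

Each $S^m$ has at most $m+(k-m)=k$ elements.

**Proposition 7.** *Twin runs in polynomial time and has approximation ratio $\rho_C$ in the correlated setting, for every budget $k$.*

By Lemma 5, this yields a $(\rho_C-\epsilon)$-approximation for the original objective with probability at least $1-\delta$. The time is polynomial in the input size, $1/\epsilon$ and $\log(1/\delta)$.

The proof uses two lemmas. The first analyzes a single value of $m$.

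**Lemma 8.** *For each $m$ in step 3, we can find in polynomial time elements $\xi_1,\dots,\xi_m$ such that*
$$\Phi(S^m)\ge a+\big(1-(1-1/k)^m\big)c^*+\big(1-g(m/k)\big)y.$$

*Proof.* Let $N_j(T)$ be the indicator that none of $\xi_1,\dots,\xi_j$ lies in $T$, with $N_0(T)=1$. Each $T\in\mathcal Y$ is closed under taking twins. Its record can therefore be unbalanced only if the first $k-m$ draws miss $T$ and a later draw hits it. This event has indicator $N_{k-m}(T)-N_m(T)$. Hence $\Phi(S^m)\ge Z$, where
$$Z=a+\frac1M\sum_{T\in\mathcal W}\big(1-N_m(T)\big)+\frac1M\sum_{T\in\mathcal Y}\big(1-N_{k-m}(T)+N_m(T)\big).$$

We have $\mathrm E\,N_j(T)=(1-x(T))^j$. By (3), the $\mathcal W$-term has expectation at least $(1-(1-1/k)^m)c^*$.

For $T\in\mathcal Y$ with $0<x(T)<1$, put $\lambda=-k\ln(1-x(T))$. Then
$$(1-x(T))^{k-m}-(1-x(T))^m=g_\lambda(m/k)\le g(m/k).$$
The left side is a polynomial in $x(T)$, so the bound also holds when $x(T)\in\{0,1\}$. Thus $\mathrm E Z$ is at least the claimed value.

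Now fix $\xi_1,\dots,\xi_m$ in order, each time choosing an element of $U$ that maximizes the conditional expectation of $Z$. This expectation never decreases. It is computable in polynomial time, because the conditional expectation of each $N_j(T)$ is zero or a power of $1-x(T)$. $\square$

If $s_*k$ were an integer, $m=s_*k$ would make both coefficients at least $\rho_C$. The next lemma shows that rounding $m$ costs nothing.

**Lemma 9.** *For each $k\ge2$ there is a random integer $m\in[k/2,k]$ such that*
$$\mathrm E\,(1-1/k)^m\le e^{-s_*}\qquad\text{and}\qquad\mathrm E\,g(m/k)\le e^{-s_*}.$$

*Proof.* Write $s_*k=m_0+\varphi$, with $m_0$ an integer and $0\le\varphi<1$. Since $3/4<s_*<1$, we have $k/2\le m_0\le k-1$. (For $k\ge4$ use $m_0>3k/4-1$; the cases $k=2,3$ are direct.) Let $m=m_0+1$ with probability $p=\max\{0,\varphi-1/4\}$, and $m=m_0$ otherwise.

Using $\ln(1-z)\le-z-z^2/2$ and $m_0\ge k/2$, we get
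$$\mathrm E\,(1-1/k)^m=(1-1/k)^{m_0}(1-p/k)\le\exp\Big(-\frac{m_0+1/4+p}{k}\Big)\le e^{-s_*}.$$

If $p=0$, the second claim follows from the monotonicity of $g$. So assume $\varphi=p+1/4$. The chords of $g$ over $[1/2,s_*]$ and $[s_*,1]$ have slopes
$$\alpha=\frac{e^{-s_*}}{s_*-1/2}\qquad\text{and}\qquad\beta=\frac{1-e^{-s_*}}{1-s_*}.$$
Since $s_*<4/5$, we have $\beta/\alpha<\frac32(e^{4/5}-1)<2$. A convex function lies below its chords, so
$$\mathrm E\,g(m/k)-g(s_*)\le\frac{p(1-\varphi)\beta-(1-p)\varphi\alpha}{k}\le-\frac\alpha k\Big(p^2-\frac34p+\frac14\Big).$$
The quadratic has negative discriminant, so the right side is negative. $\square$

*Proof of Proposition 7.* The algorithm is exact for $k=1$. For $k\ge2$, average Lemma 8 over the distribution of Lemma 9. Some $m$ then satisfies
$$\Phi(S^m)\ge a+\rho_C(c^*+y),$$
which is at least $\rho_C\,\mathit{OPT}$ by (2). $\square$

## 5 More than two campaigns

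We next consider the correlated problem of Becker et al. [3]. There are $\mu$ campaigns sharing the same live edges, and a vertex is balanced if it receives at least $\nu$ of them or none. Here $\mu\ge\nu\ge3$ are constants and $k\ge\nu$, so $\mathit{OPT}\ge1$. Solutions are subsets of $U=V\times[\mu]$, and Lemma 5 holds with $2^{\mu n}$ in place of $4^n$.

**Approximation guarantee:** As in [3], we use seeds that carry $\nu$ campaigns. The gain comes from the vertices that lack two or more campaigns, since an optimal solution that balances such a vertex must reach it with at least two seeds.

**Proposition 10.** *The sampled problem can be approximated within $2/(\nu+3)$ in polynomial time.*

*Proof.* For a record, let $J$ be the set of campaigns delivered by the initial seeds. Let $a$ and $y$ be the weights of the records with $|J|\ge\nu$ and with $J=\emptyset$. For every other record, put $T=R\times([\mu]\setminus J)$ into $\mathcal W$.

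Fix an optimal solution $S^*$. Among the records it balances, let $w_1$ be the weight of those with $|J|=\nu-1$, and $w_2$ the weight of those with $1\le|J|\le\nu-2$. Then $\mathit{OPT}\le a+y+w_1+w_2$.

Greedy coverage of the records with $|J|=\nu-1$ gives a solution of value $A_1\ge(1-1/e)w_1$.

For a second solution, note that $S^*$ has at least one element in each set $T$ counted by $w_1$, and at least two in each set counted by $w_2$. Hence $\mathrm{LP}(k/2)$ has value at least $w_2+w_1/2$. Draw $\lfloor k/\nu\rfloor$ elements from an optimal distribution, and recruit their vertices for all of the campaigns $1,\dots,\nu$. Every record with $J=\emptyset$ stays balanced, and every record whose set $T$ is hit becomes balanced. By (3) and conditional expectations, we obtain the value
$$A_2\ge a+y+\gamma(w_2+w_1/2),\qquad\text{where}\quad\gamma=1-(1-2/k)^{\lfloor k/\nu\rfloor}\ge1-e^{-2/\nu+2/k}.$$

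For $0<z\le2/3$, the bound $e^z\ge1+z+z^2/2$ gives
$$\frac1{1-e^{-z}}\le\frac1z+1-\frac1{2+z}\le\frac1z+\frac58.$$
So $1/\gamma\le\nu/2+0.7$ once $k$ exceeds a constant depending on $\nu$. Smaller budgets are solved by exhaustive search. Since $w_1/2\le0.8A_1$,
$$\mathit{OPT}\le A_2/\gamma+w_1/2\le\frac{\nu+3}{2}\max\{A_1,A_2\}.\qquad\square$$

**Computational complexity:** This guarantee is asymptotically optimal.

**Proposition 11.** *For $\mu=\nu\ge3$ and every $\epsilon>0$, approximating the correlated problem within $2/\nu+\epsilon$ is NP-hard.*

*Proof.* Choose an integer $D\ge\nu^2/\epsilon$, and take a Label Cover instance with $(2\nu+1)\eta^{1/3}\le\epsilon/D$.

We first make the constraint graph mix well by grouping left vertices, an idea also used in fortification [11]. Replace $L$ by $L^D$ and $\Sigma$ by $\Sigma^D$. For each tuple, each position $i$, and each original edge $f=(u,v)$ at the $i$-th entry $u$ of the tuple, join the tuple to $v$. The new edge applies $\pi_f$ to the $i$-th coordinate of the label.

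The new instance is biregular, and value 1 is preserved. The value does not increase. Indeed, given a new labeling, let each original $u$ read its label from a random tuple in which $u$ is planted at a random position. This satisfies the same fraction of edges in expectation.

For $\psi:L^D\to[0,1]$, let $\psi_i$ be its conditional expectation given coordinate $i$, and let $\bar\psi(v)$ be its average over the new edges at $v$. The functions $\psi_i-\mathrm E\psi$ are projections of $\psi$ onto mutually orthogonal subspaces. By Jensen's and Bessel's inequalities,
$$\operatorname{Var}\bar\psi\le\frac1D\sum_i\operatorname{Var}\psi_i\le\frac{\operatorname{Var}\psi}{D}\le\frac{\mathrm E\psi}{D}.$$
In a random 2-star of the new instance, $u_1$ and $u_2$ are independent given $v$. The Cauchy–Schwarz inequality therefore gives, for any two such functions,
$$\mathrm E[\psi(u_1)\psi'(u_2)]\le\mathrm E\psi\,\mathrm E\psi'+\frac{\sqrt{\mathrm E\psi\,\mathrm E\psi'}}{D}.\tag{4}$$
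From now on $L$ and $\Sigma$ refer to the new instance.

The graph has a source $(u,i,\sigma)$ for each $u\in L$, $i\in[\nu]$ and $\sigma\in\Sigma$. The sources with a given $(u,i)$ form a *block*. The budget is $k=\nu|L|$, and all probabilities are 1.

There is a sink for each 2-star, each ordered pair of distinct campaigns $(i_1,i_2)$, and each map $\chi:\Gamma\to[D]$. For $j=1,2$, it has an edge from $(u_j,i_j,\sigma)$ whenever $\chi(\pi_{f_j}(\sigma))=1$. It is an initial seed of all campaigns except $i_1$ and $i_2$. As $\nu\ge3$, it is balanced exactly when it receives both of these. Replicate the sinks uniformly until their number $N$ satisfies $\epsilon N/D\ge k+\nu|L||\Sigma|$. The sources and the sinks chosen as additional seeds then contribute at most $\epsilon N/D$.

If a labeling satisfies all edges, recruit $(u,i,\sigma)$ for campaign $i$ whenever $\sigma$ is the label of $u$. A sink is balanced if $\chi$ maps the label of its center to 1. Thus $\mathit{OPT}\ge N/D$.

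Suppose the value is at most $\eta$, and consider a solution whose seeds are sources. Let $X(u,i)$ be the number of seeds in block $(u,i)$, summed over campaigns. Its average over all blocks is at most 1. A sink is balanced only if one of its two blocks delivers both missing campaigns, or each block delivers some campaign. We bound these probabilities for a random sink.

Fix the first block, and let $X_i$ be its number of seeds of campaign $i$. Over the choice of $\chi$, it delivers both $i_1$ and $i_2$ with probability at most
$$\frac{\min\{X_{i_1},X_{i_2}\}}{D}\le\frac{X_{i_1}+(\nu-1)X_{i_2}}{\nu D}.$$
Averaging over $i_2\ne i_1$ gives $X(u_1,i_1)/(\nu D)$, and averaging over the block gives at most $1/(\nu D)$. The same holds for the second block.

For the remaining event, put $\psi^i(u)=\min\{1,X(u,i)/D\}$, so that $\mathrm E\psi^i\le\nu/D$. Apply Lemma 3, with $\kappa=\nu$, to the set of pairs $(u,\sigma)$ that occur in some seed. Except with probability $\epsilon/D$, the sets $P_1$ and $P_2$ are disjoint. The deliveries of the two blocks then depend on disjoint coordinates of $\chi$, so both deliver with probability at most $\psi^{i_1}(u_1)\psi^{i_2}(u_2)$. By (4), the total probability is at most
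$$\frac{\nu^2+\nu}{D^2}+\frac\epsilon D\le\frac{3\epsilon}{D}.$$
Altogether $\mathit{OPT}\le(2/\nu+4\epsilon)N/D$, and rescaling $\epsilon$ finishes the proof. $\square$

## 6 Conclusion

We determined how well two campaigns can be balanced in polynomial time. The threshold is $\rho_C\approx0.546$ in the correlated setting and $\rho_H\approx0.387$ in the heterogeneous setting. This settles the question of Garimella et al. about improving their guarantee.

Some questions remain. Our heterogeneous hard instances have $p_1\ne p_2$, and a better ratio may be possible for independent cascades with equal probabilities. For three or more correlated campaigns we know the threshold only asymptotically. Finally, our results concern the worst case, and we have not evaluated Twin experimentally.
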